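# Fast convergence of Broyden's method without linear equations

Claude

*Autonomous unpublished manuscript*

### Manifolds of starting points with $2d$–step q-quadratic convergence, and the eigenvalues of the Broyden matrices

Preprint, January 2027

**Abstract.** Mannel has shown that Broyden's method converges $2d$–step instead of $2n$–step q-quadratically if $n-d$ of the $n$ equations are affine and the initial matrix $B_0$ is exact in the corresponding rows. We ask whether this acceleration needs affine equations, and we prove that it does not. Let $\bar u$ be a regular root of a smooth mapping $F$, let $B_0$ be close to $F'(\bar u)$, and suppose that $F'(\bar u)^{-1}B_0-I$ has $n$ distinct nonzero eigenvalues. Then every $d$-dimensional invariant subspace of this matrix is tangent to a $d$-dimensional Lipschitz manifold of starting points from which the convergence is $2d$–step q-quadratic. For $d=1$ and under a nondegeneracy condition, the exact q-order is $(1+\sqrt5)/2$, whatever the value of $n$. Under a condition on $F''(\bar u)$ this order also occurs for the standard choice $B_0=F'(u^0)$. Furthermore, for all initial data close to $(\bar u,F'(\bar u))$ the eigenvalues of $F'(\bar u)^{-1}B_k$ converge, and if only $\nu$ of them tend to one, then the iterates converge $2\nu$–step q-quadratically.

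**Keywords.** Broyden's method, Gay's theorem, multi-step quadratic convergence, q-order, strong stable manifolds, Broyden matrices

**AMS subject classifications.** 37D10, 49M15, 65H10, 90C53

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be smooth and let $\bar u$ be a root of $F$ at which $F'(\bar u)$ is invertible. We study the approximation of $\bar u$ by Broyden's method.

> **Algorithm BROY.** Choose $u^0\in\mathbb R^n$ and an invertible $B_0\in\mathbb R^{n\times n}$. For $k=0,1,\dots$, stop if $F(u^k)=0$, and otherwise set
> $$s^k:=-B_k^{-1}F(u^k),\qquad u^{k+1}:=u^k+s^k,\qquad B_{k+1}:=B_k+F(u^{k+1})\frac{(s^k)^T}{\|s^k\|^2}.$$

Locally, the iterates converge q-superlinearly [BDM73] and $2n$–step q-quadratically [Gay79]. Mannel [Man21b] lowered $2n$ to $2d$ for the case that $n-d$ components of $F$ are affine and $B_0$ contains their exact gradients. In his experiments with random starting points, the gain disappears as soon as these rows of $B_0$ are perturbed.

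This raises the question whether the $d$-dimensional rate is a feature of linear equations, or whether it is present in every system and merely not hit by random data. We show that the latter is true. With $E_k:=F'(\bar u)^{-1}B_k-I$, the main results are these.

- **Manifolds of fast starting points** (Theorem 4.3). Let $F$ satisfy the assumption of Gay's theorem, let $\|E_0\|<1/100$, and let $E_0$ have $n$ distinct nonzero eigenvalues. Then each $d$-dimensional invariant subspace of $E_0$ is tangent to a $d$-dimensional Lipschitz manifold of starting points for which $\|u^{k+2d}-\bar u\|\le C\|u^k-\bar u\|^2$ for all $k\geq 0$. A single change of coordinates flattens all these manifolds.
- **The order of the secant method in $\mathbb R^n$** (Theorems 4.6 and 4.7). Let $F$ be twice continuously differentiable. If an explicit constant is nonzero, then the starting points near $\bar u$ on a one-dimensional manifold yield the exact q-order $(1+\sqrt5)/2$. For $B_0=F'(u^0)$, starting points with this order exist along every nondegenerate eigenvector of the quadratic map $v\mapsto F'(\bar u)^{-1}F''(\bar u)(v,v)$.
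- **The structure of all local runs** (Theorems 2.5 and 3.4). Every nonterminating run that starts close to $(\bar u,F'(\bar u))$ has an *effective dimension* $d$, and an orthogonal projection of its tail is exactly a run of Broyden's method in $\mathbb R^d$. The eigenvalues of $E_k$ converge, and at least $d$ of them tend to zero. Hence each eigenvalue of $E_k$ that does *not* tend to zero saves two steps in Gay's theorem.

For affine $F$ the first result is a simple consequence of Gay's finite termination theorem: if $u^0-\bar u$ lies in an invariant subspace of $E_0$, then the errors never leave it. For nonlinear $F$ the difficulty is that every step creates new components outside this subspace and every update moves the subspace. Moreover, the update is discontinuous at $u=\bar u$, so the standard invariant manifold theorems do not apply. We overcome this by constructing an exact invariant of the nonlinear iteration (Lemma 3.3).

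The closest earlier work is [Man21b], whose Theorem 2.5 is the model for our Theorem 2.5. The comparison of a nonlinear run with a linear one goes back to Gay [Gay79], and the linear case is analyzed further in [O'L95]. Behavior like that of the secant method also appears at singular roots [DK85], where the convergence is only linear. The matrices $B_k$ are known to converge for uniformly linearly independent steps [MT76], for systems with $n-1$ exactly initialized affine equations [Man21a], and for a class of singular problems [Man22]. We prove convergence only of their eigenvalues relative to $F'(\bar u)$, but without such hypotheses. We are not aware of earlier results of this kind, or of earlier constructions of fast starting points for general $F$. Two classical ideas enter Section 3: the Lyapunov–Perron method of solving unstable equations backwards from infinity, and the eigenvector test for uncontrollable modes from control theory [Hau69].

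For $d<n$ our manifolds are null sets whose definition involves $\bar u$. They describe the dynamics of the method and do not provide a practical initialization. We also do not claim that all other starting points give slower convergence.

Section 2 introduces the effective dimension, and Section 3 treats the eigenvalues of $E_k$. The fast starting points are constructed in Section 4. Section 5 applies the results to two test problems of [Man21b], and Section 6 is a summary.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, also over $\mathbb C$. Transposition never includes conjugation. For $s\in\mathbb R^n\setminus\{0\}$ we set $s^+:=s^T/\|s\|^2$, and $0^+:=0$. Quotients $0/0$ are read as $0$. The open ball of radius $\delta$ around $0\in\mathbb R^n$ is $\mathbb B_\delta$.

## 2 A subspace property of all local runs

The following assumption, which is [Man21b, Assumption 3.3], is in force throughout.

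**Assumption 2.1.** The mapping $F$ is differentiable near a root $\bar u$, the matrix $F'(\bar u)$ is invertible, and $\|F'(u)-F'(\bar u)\|=O(\|u-\bar u\|)$ for $u\to\bar u$.

Let $R(e):=F'(\bar u)^{-1}F(\bar u+e)-e$. We fix $L>0$ such that $R'(e)$ exists and satisfies $\|R'(e)\|\le L\|e\|$ for $\|e\|\le 1/(200L)$. Every larger number has the same property. On this ball,
$$\|R(e)\|\le \tfrac L2\|e\|^2,\qquad \|R(e)-R(\hat e)\|\le L\max\{\|e\|,\|\hat e\|\}\,\|e-\hat e\|. \tag{1}$$
We abbreviate
$$e^k:=u^k-\bar u,\qquad r^k:=R(e^k),\qquad \varepsilon_k:=\|e^k\|,\qquad q_k:=\varepsilon_{k+1}/\varepsilon_k .$$

**Definition 2.2.** A *run* is a sequence $(e^k,E_k)_{k\ge0}$ produced by Algorithm BROY. If the algorithm terminates, we continue the sequence as a constant one, with $s^k=0$. The run is *admissible* if
$$\theta:=\|E_0\|+2L\varepsilon_0<1/100 .$$
It converges *$m$–step q-quadratically* if $\varepsilon_k\to0$ and there is $C>0$ with $\varepsilon_{k+m}\le C\varepsilon_k^2$ for all $k$.

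In these variables the algorithm reads
$$(I+E_k)s^k=-(e^k+r^k),\qquad e^{k+1}=e^k+s^k,\qquad E_{k+1}=E_k+(e^{k+1}+r^{k+1})(s^k)^+ . \tag{2}$$
This implies
$$(I+E_k)e^{k+1}=E_ke^k-r^k,\qquad E_ks^k=-(e^{k+1}+r^k),\qquad E_{k+1}s^k=r^{k+1}-r^k. \tag{3}$$

We begin with a version of the classical estimates of [BDM73] that has explicit constants.

**Lemma 2.3.** *An admissible run is well defined and satisfies, for all $k\geq0$,*
$$\|E_k\|+2L\varepsilon_k\le\theta,\qquad q_k\le2\theta,\qquad 0.98\,\varepsilon_k\le\|s^k\|\le1.02\,\varepsilon_k,\qquad \sum_{j\ge0}q_j^2\le4n\theta^2. \tag{4}$$

*Proof.* Suppose that the first inequality holds for $k$. Then $I+E_k$ is invertible, and (3) gives $\varepsilon_{k+1}\le\theta\varepsilon_k/(1-\theta)$. This proves the second and third claims for $k$. By (2) and (3),
$$E_{k+1}=E_k\bigl(I-s^k(s^k)^+\bigr)+(r^{k+1}-r^k)(s^k)^+ .$$
Since $\|r^{k+1}-r^k\|\le L\varepsilon_k\|s^k\|$, we get $\|E_{k+1}\|\le\|E_k\|+L\varepsilon_k$. Together with $2L\varepsilon_{k+1}\le L\varepsilon_k$ this completes the induction.

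For $s^k\neq0$ the same formula yields, in the Frobenius norm,
$$\|E_{k+1}\|_F^2\le\|E_k\|_F^2-\|E_ks^k\|^2/\|s^k\|^2+L^2\varepsilon_k^2 .$$
Hence $\sum_k\|E_ks^k\|^2/\|s^k\|^2\le n\|E_0\|^2+\frac43L^2\varepsilon_0^2\le n\theta^2$. From $e^{k+1}+r^{k+1}=r^{k+1}-r^k-E_ks^k$ we obtain $\sum_k\|e^{k+1}+r^{k+1}\|^2/\|s^k\|^2\le3n\theta^2$. The last claim follows because $\|e^{k+1}+r^{k+1}\|\ge0.99\,\varepsilon_{k+1}$. ∎

In particular, $q_k\to0$, and every tail of an admissible run is admissible. If $L$ is enlarged, all sufficiently late tails remain admissible.

**Definition 2.4.** For a nonterminating admissible run let
$$\mathcal A:=\{a\in\mathbb R^n:\ a^Te^k=O(\varepsilon_k^2)\text{ for }k\to\infty\}.$$
The *effective dimension* of the run is $d:=\dim\mathcal A^\perp$.

Clearly $1\le d\le n$. In the setting of [Man21b], the gradients of the affine components are orthogonal to $e^k$ for $k\ge1$, so they belong to $\mathcal A$. The next result shows that orthogonality up to second order is enough for an exact reduction of the dimension.

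**Theorem 2.5.** *Consider a nonterminating admissible run of effective dimension $d$. Let the columns of $S\in\mathbb R^{n\times d}$ and $Z\in\mathbb R^{n\times(n-d)}$ be orthonormal bases of $\mathcal A^\perp$ and $\mathcal A$, and set $w^k:=S^Te^k$.*

1) *There is $K\in\mathbb R^{(n-d)\times(n-d)}$ such that $Z^TE_k=KZ^T+O(\varepsilon_k)$.*
2) *There are $k_0$, matrices $C_k=I+S^TE_kS+O(\varepsilon_k)$, and a mapping $G:\mathbb R^d\to\mathbb R^d$ with Lipschitz continuous derivative, $G(0)=0$ and $G'(0)=I$, such that $(w^k,C_k)_{k\ge k_0}$ is generated by Algorithm BROY applied to $G$. This reduced run is admissible.*

*Proof.* **Proof of 1):** By (2) we have $Z^T(E_{k+1}-E_k)=O(\varepsilon_{k+1}^2/\varepsilon_k)=O(\varepsilon_k)$. Since $(\varepsilon_k)$ decays at least geometrically, $Z^TE_k=Y+O(\varepsilon_k)$ for some matrix $Y$. By (3),
$$Ys^k=-Z^T(e^{k+1}+r^k)+O(\varepsilon_k^2)=O(\varepsilon_k^2).$$
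Thus $Ye^k=-\sum_{j\ge k}Ys^j=O(\varepsilon_k^2)$. So the rows of $Y$ belong to $\mathcal A$, which means that $Y=KZ^T$.

**Proof of 2):** Let $\sigma^k:=w^{k+1}-w^k$ and $\hat C_k:=I+S^TE_kS$. We have $e^k=Sw^k+O(\varepsilon_k^2)$ and $s^k=S\sigma^k+O(\varepsilon_k^2)$, so $\|w^k\|/\varepsilon_k\to1$ and $\|\sigma^k\|/\varepsilon_k\to1$. For large $k$, (2) therefore gives
$$\hat C_k\sigma^k=-w^k+O(\varepsilon_k^2),\qquad \hat C_{k+1}=\hat C_k+w^{k+1}(\sigma^k)^++O(\varepsilon_k). \tag{5}$$
Set $M_k:=I+\sigma^{k+1}(\sigma^k)^+$. Inserting the first relation for $k+1$ into the second shows that $\hat C_k=\hat C_{k+1}M_k+O(\varepsilon_k)$. As $M_k\to I$ and $\|\hat C_{k+1}-I\|\le\theta$, we can write
$$\hat C_k=(I+X_k)\hat C_{k+1}M_k\qquad\text{with } X_k=O(\varepsilon_k).$$
The infinite product $\Pi_k:=(I+X_k)(I+X_{k+1})\cdots$ converges and equals $I+O(\varepsilon_k)$. For large $k$, the matrices $C_k:=\Pi_k^{-1}\hat C_k=\hat C_k+O(\varepsilon_k)$ thus satisfy $C_k=C_{k+1}M_k$ exactly.

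By (5), $g^k:=-C_k\sigma^k-w^k=O(\|w^k\|^2)$. Choose $k_0$ such that, for $k\geq k_0$, all these quantities are defined and $0<\|w^{k+1}\|\le\|w^k\|/4$. Let $\psi$ be a smooth function with $\psi(0)=1$ that is supported in the ball of radius $1/2$, and define
$$G(w):=w+\sum_{k\ge k_0}\psi\Bigl(\frac{w-w^k}{\|w^k\|}\Bigr)g^k .$$
The summands have disjoint supports and uniformly bounded second derivatives. Moreover, $G(w)=w+O(\|w\|^2)$ and $G'(w)=I+O(\|w\|)$, so $G$ has the asserted regularity. By construction $C_k\sigma^k=-G(w^k)$. Hence $C_k=C_{k+1}M_k$ becomes $C_{k+1}=C_k+G(w^{k+1})(\sigma^k)^+$, which is Broyden's update. Finally, $\limsup_k\|C_k-I\|\le\theta$ and $w^k\to0$, so the reduced run is admissible if we keep $G$ and increase $k_0$. ∎

To obtain rates with uniform constants we have to compare two runs. Quantities of the second run carry a hat, and $\Delta$ denotes differences, as in $\Delta e^k=e^k-\hat e^k$. We set
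$$m_k:=\max\{\varepsilon_k,\hat\varepsilon_k\},\qquad D_k:=\|\Delta e^k\|+4m_k\|\Delta E_k\|.$$
We will use that $\|f\|\le\gamma\|s\|$ and $\|\hat f\|\le\gamma\|\hat s\|$ imply
$$\max\{\|s\|,\|\hat s\|\}\,\|fs^+-\hat f\hat s^+\|\le\|f-\hat f\|+\gamma\|s-\hat s\|. \tag{6}$$
Indeed, let $\|s\|\ge\|\hat s\|$. The case $\hat s=0$ is trivial. Otherwise write the difference as $(f-\hat f)s^++\hat f(s^+-\hat s^+)$ and use $\|s^+-\hat s^+\|=\|s-\hat s\|/(\|s\|\|\hat s\|)$.

**Lemma 2.6.** *Two admissible runs, possibly for different mappings, satisfy*
$$D_{k+1}\le\tfrac13D_k+2\|\Delta r^k\|+\|\Delta r^{k+1}\|.$$
*If they belong to the same $F$, $\bar u$ and $L$, then $D_{k+1}\le D_k/2$.*

*Proof.* By (3), $(I+E_k)\Delta e^{k+1}=E_k\Delta e^k-\Delta E_k\hat s^k-\Delta r^k$. Hence (4) gives
$$\|\Delta e^{k+1}\|\le0.02\|\Delta e^k\|+1.04\,m_k\|\Delta E_k\|+1.02\|\Delta r^k\|.$$
We apply (6) to the update in (2), with $\gamma=0.03$. Since $4m_{k+1}\le0.08\,m_k$, this yields
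$$4m_{k+1}\|\Delta E_{k+1}\|\le0.08\,m_k\|\Delta E_k\|+0.09\bigl(\|\Delta e^{k+1}\|+\|\Delta e^k\|+\|\Delta r^{k+1}\|\bigr).$$
The two inequalities prove the first claim. In the second case (1) gives $\|\Delta r^j\|\le D_j/200$ for all $j$, and the second claim follows. ∎

Gay's finite termination theorem [Gay79] states that Algorithm BROY, applied to an affine mapping on $\mathbb R^d$ with invertible Jacobian, reaches the root after at most $2d$ steps, provided all its matrices are invertible. It has the following consequence.

**Lemma 2.7.** *Let $P$ be an orthogonal projector of rank $d$ and let $Q:=I-P$. If an admissible run satisfies $\|Qe^k\|\le L\varepsilon_k^2$ and $\|QE_kP\|\le L\varepsilon_k$ for some $k$, then $\varepsilon_{k+2d}\le5L\varepsilon_k^2$.*

*Proof.* We may assume $k=0$. Consider the run for the identity mapping with $\hat e^0:=Pe^0$ and $\hat E_0:=E_0-QE_0P$. It is admissible, because $\|\hat E_0\|\le\theta$ and the identity allows an arbitrarily small constant in place of $L$. By induction, the range of $P$ contains all $\hat e^j$ and is invariant under all $\hat E_j$. The run is therefore one of Broyden's method on a $d$-dimensional Euclidean space, whence $\hat e^{2d}=0$. We have $D_0\le5L\varepsilon_0^2$, and Lemma 2.6 gives $D_{j+1}\le D_j/3+\frac32L\varepsilon_0^2$. Thus $\varepsilon_{2d}\le D_{2d}\le5L\varepsilon_0^2$. ∎

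**Corollary 2.8.** *A nonterminating admissible run of effective dimension $d$ converges $2d$–step q-quadratically.*

*Proof.* Take $P=SS^T$. Then $Qe^k=O(\varepsilon_k^2)$ by definition, and $QE_kP=O(\varepsilon_k)$ by Theorem 2.5 1). After enlarging $L$, Lemma 2.7 applies for all large $k$. ∎

## 3 The eigenvalues of the Broyden matrices

Let $\Omega:=\{\mu\in\mathbb C:0<|\mu|<1/2\}$. We fix an admissible run and regard $s^k$ and $r^k$ as given coefficients. For $\mu\in\Omega$ we consider the *linear* recursion
$$(1+\mu)p^{k+1}=\mu p^k-W_ks^k-r^k,\qquad W_{k+1}=W_k+(p^{k+1}+r^{k+1})(s^k)^+ \tag{7}$$
for vectors $p^k\in\mathbb C^n$ and matrices $W_k\in\mathbb C^{n\times n}$. By (2) and (3), one solution is $(e^k,E_k-\mu I)$. There is a second, much smaller one.

**Lemma 3.1.** *For each $\mu\in\Omega$ the recursion (7) has a solution $(p^k(\mu),W_k(\mu))_{k\ge0}$ such that*
$$\|p^k\|\le\Gamma\varepsilon_k^2,\qquad\|W_k\|\le6\theta^2\Gamma\varepsilon_k,\qquad\text{where }\ \Gamma=\Gamma(\mu):=\frac L{|\mu|}\exp\Bigl(\frac{12n\theta^2}{|\mu|}\Bigr). \tag{8}$$
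*The functions $p^k$ and $W_k$ are holomorphic on $\Omega$ and take conjugate values at conjugate points.*

*Proof.* We work in the Banach space of sequences $p=(p^k)$ that satisfy $\|p^k\|\le\alpha\varepsilon_k^2$ for some $\alpha$ and all $k$, normed by the least such $\alpha$. For such $p$ the second equation of (7) is solved by
$$W_k:=-\sum_{j\ge k}(p^{j+1}+r^{j+1})(s^j)^+ . \tag{9}$$
The first equation then becomes $\mu p=b+\Lambda p$, where
$$b^k:=r^k-\sum_{j\ge k}\bigl((s^j)^+s^k\bigr)r^{j+1},\qquad(\Lambda p)^k:=(1+\mu)p^{k+1}-\sum_{j\ge k}\bigl((s^j)^+s^k\bigr)p^{j+1}.$$
By (4) we have $|(s^j)^+s^k|\,\varepsilon_{j+1}^2\le1.05\,q_j^2\varepsilon_j\varepsilon_k$. It follows that $b$ has norm at most $L$. It also follows that bounds $\|p^j\|\le\alpha_j\varepsilon_j^2$ imply
$$\|(\Lambda p)^k\|\le3\varepsilon_k^2\sum_{j\ge k}q_j^2\alpha_{j+1}.$$
Iterating this estimate gives
$$\|\Lambda^m\|\le3^m\sum_{j_1<\dots<j_m}q_{j_1}^2\cdots q_{j_m}^2\le\frac{(12n\theta^2)^m}{m!}.$$
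Hence $p:=\sum_{m\ge0}\mu^{-m-1}\Lambda^mb$ converges locally uniformly on $\Omega$, solves $\mu p=b+\Lambda p$, and has norm at most $\Gamma$. Since $L/2\le\Gamma/4$, (9) yields
$$\|W_k\|\le\frac{1.25\,\Gamma}{0.98}\sum_{j\ge k}q_j^2\varepsilon_j\le6\theta^2\Gamma\varepsilon_k .$$
Holomorphy and the symmetry under conjugation are inherited from the terms of the series. ∎

From now on $(p^k,W_k)$ denotes this solution. It depends Lipschitz continuously on the initial data of the run.

**Lemma 3.2.** *For each $\eta>0$ there is $C=C(n,L,\eta)$ such that any two admissible runs for $F$ satisfy*
$$\|\Delta p^0(\mu)\|\le Cm_0D_0,\qquad\|\Delta W_0(\mu)\|\le CD_0\qquad\text{for all }\mu\in\Omega\text{ with }|\mu|\ge\eta .$$

*Proof.* The letter $C$ stands for constants that depend only on $n,L,\eta$. Let $\beta_k:=\|\Delta p^k\|/m_k$ and $\tilde q_k:=\max\{q_k,\hat q_k\}$, so that $m_{k+1}\le\tilde q_km_k$. By Lemma 2.6 and (1),
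$$\|\Delta s^j\|\le C2^{-j}D_0,\qquad\|\Delta r^j\|\le Cm_j2^{-j}D_0 .$$
We apply (6) with $\gamma=Cm_j$ to the $j$-th term of (9) and obtain
$$\|\Delta W_k\|\le C\Bigl(2^{-k}D_0+\sum_{j\ge k}\tilde q_j\beta_{j+1}\Bigr). \tag{10}$$
By (7),
$$\mu\Delta p^k=(1+\mu)\Delta p^{k+1}+\Delta W_ks^k+\hat W_k\Delta s^k+\Delta r^k .$$
So $\beta_k$ is also bounded by the right-hand side of (10), with a larger $C$. For $a_k:=4^k\beta_k^2$ the Cauchy–Schwarz inequality now gives
$$a_k\le CD_0^2+C\sum_{j\ge k}\tilde q_j^2a_{j+1}.$$
The sequence $(a_k)$ is bounded, since $\beta_k\le Cm_k$ by (8) and $m_k\le50^{-k}m_0$. Iterating as in the previous proof, we find
$$a_k\le CD_0^2\exp\Bigl(C\sum_j\tilde q_j^2\Bigr).$$
By (4) this means $\beta_k\le C2^{-k}D_0$. Together with (10) it proves both claims. ∎

The difference of the two solutions,
$$x^k(\mu):=e^k-p^k(\mu),\qquad T_k(\mu):=E_k-\mu I-W_k(\mu),$$
satisfies the homogeneous recursion
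$$(1+\mu)x^{k+1}=\mu x^k-T_ks^k,\qquad T_{k+1}=T_k+x^{k+1}(s^k)^+ . \tag{11}$$
The terms $r^k$ have disappeared, and this produces an exact invariant.

**Lemma 3.3.** *Let the run be admissible and let $\mu\in\Omega$. The space*
$$\mathcal N(\mu):=\{\ell\in\mathbb C^n:\ \ell^Tx^k(\mu)=0,\ \ell^TT_k(\mu)=0\}$$
*does not depend on $k$. Each $\ell\in\mathcal N(\mu)$ satisfies*
$$|\ell^Te^k|\le\Gamma\|\ell\|\varepsilon_k^2,\qquad\|\ell^TE_k-\mu\ell^T\|\le\Gamma\|\ell\|\varepsilon_k\qquad\forall k\ge0. \tag{12}$$
*Moreover, if $E$ is any accumulation point of $(E_k)$, then $\mu$ is an eigenvalue of $E$ if and only if $\mathcal N(\mu)\neq\{0\}$.*

*Proof.* Since $\mu\ne0$ and $\mu\neq-1$, (11) shows that $\ell^T$ annihilates $x^k$ and $T_k$ if and only if it annihilates $x^{k+1}$ and $T_{k+1}$. The bounds (12) follow from (8). They imply $\ell^TE=\mu\ell^T$, which proves the "if" part.

For the converse we first show the following claim: *if $\|s^{j+1}\|\le\frac{|\mu|}6\|s^j\|$ for all $j\ge k$, then $x^k$ lies in the range of $T_k$.*

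Fix $N>k$. For $j=N,N-1,\dots,k$ we construct $h^j\in\mathbb C^n$ and $c_j\in\mathbb C$ with
$$x^j=T_jh^j+c_jx^N,\qquad\|h^j\|\le2\|s^j\|/|\mu|,\qquad|c_j|\le(3/|\mu|)^{N-j}.$$
Start with $h^N=0$ and $c_N=1$. Given $h^{j+1}$ and $c_{j+1}$, we have $\|h^{j+1}\|\le\|s^j\|/3$. The second equation of (11) yields
$$\bigl(1-(s^j)^+h^{j+1}\bigr)x^{j+1}=T_jh^{j+1}+c_{j+1}x^N .$$
The number $\tau:=(1+\mu)/(1-(s^j)^+h^{j+1})$ satisfies $|\tau|\le3$. By the first equation of (11), the choices $h^j:=(s^j+\tau h^{j+1})/\mu$ and $c_j:=\tau c_{j+1}/\mu$ have the required properties. Hence the distance from $x^k$ to the range of $T_k$ is at most $(3/|\mu|)^{N-k}\|x^N\|$. This tends to zero for $N\to\infty$, because $x^N=O(\varepsilon_N)$ and $q_N\to0$. The claim is proved.

Now let $E_{k_i}\to E$ and let $\mu$ be an eigenvalue of $E$. By (8), $\det T_{k_i}(\zeta)\to\det(E-\zeta I)$ locally uniformly on $\Omega$. Hurwitz's theorem provides $\zeta_i\to\mu$ such that $T_{k_i}(\zeta_i)$ is singular for large $i$. For large $i$ the claim applies to $k_i$ and $\zeta_i$, so every left null vector of $T_{k_i}(\zeta_i)$ belongs to $\mathcal N(\zeta_i)$. By the "if" part, $\zeta_i$ is an eigenvalue of $E$. Thus $\zeta_i=\mu$ for large $i$, and $\mathcal N(\mu)\ne\{0\}$. ∎

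**Theorem 3.4.** *For every admissible run the characteristic polynomials of $E_k$ converge. If the run does not terminate, then, with $d$ and $K$ from Theorem 2.5,*
$$\lim_{k\to\infty}\det(\zeta I-E_k)=\zeta^d\det(\zeta I-K).$$
*In particular, if exactly $\nu$ eigenvalues of $E_k$ tend to zero, counted with multiplicity, then $1\le d\le\nu$ and the run converges $2\nu$–step q-quadratically.*

*Proof.* Terminating runs are eventually constant. Otherwise, let $E$ be an accumulation point of the bounded sequence $(E_k)$. Theorem 2.5 1) gives $Z^TE=KZ^T$. So $E$ is block triangular in the basis formed by the columns of $S$ and $Z$, with diagonal blocks $S^TES$ and $K$.

The block $S^TES$ is an accumulation point of the matrices $C_k-I$ of the reduced run. Suppose that it has an eigenvalue $\mu\neq0$. Then $\mu\in\Omega$, and Lemma 3.3, applied to the reduced run, yields $\ell\in\mathbb C^d\setminus\{0\}$ with
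$$(S\ell)^Te^k=\ell^Tw^k=O(\varepsilon_k^2).$$
The real and imaginary parts of $S\ell$ then lie in $\mathcal A\cap\mathcal A^\perp=\{0\}$, a contradiction.

Hence every accumulation point has the characteristic polynomial $\zeta^d\det(\zeta I-K)$, which proves the convergence. The last assertion follows from Corollary 2.8, as $(\varepsilon_k)$ is decreasing. ∎

We call the roots of the limit polynomial the *limit eigenvalues* of the run. By Lemma 3.3, $\mu\in\Omega$ is a limit eigenvalue if and only if $\mathcal N(\mu)\ne\{0\}$.

## 4 Improved convergence for fully nonlinear systems

### 4.1 Manifolds of fast starting points

By Theorem 3.4, a run is fast if many eigenvalues of $E_k$ stay away from zero. For a simple eigenvalue this can be expressed by one scalar equation.

**Lemma 4.1.** *Let the run be admissible, let $\ell\in\mathbb C^n$, and let $U$ be an open disc whose closure lies in $\Omega$. Suppose that $\det T_0$ has no zero on $\partial U$ and exactly one zero $\tilde\mu$ in $U$, counted with multiplicity. Define*
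$$\tilde\ell^T:=-\frac1{2\pi\mathrm i}\oint_{\partial U}\ell^TT_0(\mu)^{-1}\,d\mu,\qquad\varphi:=-\frac1{2\pi\mathrm i}\oint_{\partial U}\ell^TT_0(\mu)^{-1}x^0(\mu)\,d\mu, \tag{13}$$
*and suppose that $\tilde\ell\ne0$. Then $\varphi=0$ if and only if $U$ contains a limit eigenvalue. In that case $\tilde\ell\in\mathcal N(\tilde\mu)$.*

*Proof.* The residue theorem gives
$$\tilde\ell^T=-\frac{\ell^T\operatorname{adj}T_0(\tilde\mu)}{(\det T_0)'(\tilde\mu)},\qquad\varphi=\tilde\ell^Tx^0(\tilde\mu).$$
As $\tilde\ell\neq0$, the adjugate is nonzero. So $T_0(\tilde\mu)$ has rank $n-1$, and its left null space is spanned by $\tilde\ell$. Thus $\mathcal N(\tilde\mu)\ne\{0\}$ if and only if $\varphi=0$. At all other points of $U$ the matrix $T_0$ is invertible and $\mathcal N$ is trivial. ∎

**Assumption 4.2.** The matrix $B_0$ is fixed, $\|E_0\|<1/100$, and $E_0$ has $n$ distinct nonzero eigenvalues $\mu_1,\dots,\mu_n\in\mathbb C$.

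This holds for almost every $B_0$ near $F'(\bar u)$. We choose right and left eigenvectors $v_j$ and $\ell_j$ with $\ell_j^Tv_j=1$. They are taken real for real eigenvalues and conjugate for conjugate eigenvalues. We also fix open discs $U_j$ of a common radius, centered at $\mu_j$, whose closures are pairwise disjoint and lie in $\Omega$.

**Theorem 4.3.** *Let Assumptions 2.1 and 4.2 hold. There exist $\delta,C>0$ and a bi-Lipschitz map $\Phi$ from $\mathbb B_\delta$ onto an open neighborhood of $0$, with $\Phi(e)=e+O(\|e\|^2)$, such that the following holds. Let $\mathcal V\subset\mathbb R^n$ be any invariant subspace of $E_0$, let $d:=\dim\mathcal V$, and let $\mathcal M:=\Phi^{-1}(\mathcal V)$.*

1) *The set $\mathcal M$ is a $d$-dimensional Lipschitz manifold that is tangent to $\mathcal V$ at $0$.*
2) *Let $J:=\{j:\ \ell_j^Tv=0\ \forall v\in\mathcal V\}$. A point $e^0\in\mathbb B_\delta$ belongs to $\mathcal M$ if and only if each disc $U_j$, $j\in J$, contains a limit eigenvalue of the run that starts from $(e^0,E_0)$.*
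3) *For every $u^0\in\bar u+\mathcal M$, Algorithm BROY with initial guess $(u^0,B_0)$ converges to $\bar u$ or terminates there, and*
$$\|u^{k+2d}-\bar u\|\le C\|u^k-\bar u\|^2\qquad\forall k\ge0. \tag{14}$$

*Proof.* We decrease $\delta$ finitely many times. All constants are independent of $e^0\in\mathbb B_\delta$.

**Construction of $\Phi$:** For small $\delta$ all runs under consideration are admissible. By (8), $W_0=O(\varepsilon_0)$ and $p^0=O(\varepsilon_0^2)$ uniformly on the closed discs. Hence $T_0^{-1}$ is uniformly bounded on each $\partial U_j$, and by Rouché's theorem $\det T_0$ has exactly one zero $\tilde\mu_j$ in $U_j$.

Let $\tilde\ell_j$ and $\varphi_j(e^0)$ be given by (13) for $U_j$ and $\ell_j$. Since
$$-\frac1{2\pi\mathrm i}\oint_{\partial U_j}\ell_j^T(E_0-\mu I)^{-1}d\mu=\ell_j^T,$$
we have $\tilde\ell_j=\ell_j+O(\varepsilon_0)$. So $\tilde\ell_j\ne0$, and Lemma 4.1 applies. We define
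$$\Phi(e^0):=\sum_{j=1}^n\varphi_j(e^0)\,v_j .$$
This vector is real by the symmetry stated in Lemma 3.1, and $\Phi(0)=0$. Furthermore,
$$\varphi_j(e^0)-\ell_j^Te^0=-\frac1{2\pi\mathrm i}\oint_{\partial U_j}\ell_j^TT_0^{-1}\Bigl(W_0(E_0-\mu I)^{-1}e^0-p^0\Bigr)d\mu .$$
Two runs with the same $E_0$ have $D_0=\|\Delta e^0\|$. By Lemma 3.2, on $\partial U_j$ the differences of $W_0$ and of $T_0^{-1}$ are $O(\|\Delta e^0\|)$, and the difference of $p^0$ is $O(m_0\|\Delta e^0\|)$. Consequently,
$$\|\Phi(e)-\Phi(\hat e)-(e-\hat e)\|\le C\max\{\|e\|,\|\hat e\|\}\,\|e-\hat e\|\qquad\forall e,\hat e\in\mathbb B_\delta .$$
For $C\delta\le1/2$, the map $\Phi$ differs from the identity by a contraction. It is therefore bi-Lipschitz and open.

**Proof of 1):** The set $\mathcal M$ is the image of a relatively open neighborhood of $0$ in $\mathcal V$ under $\Phi^{-1}$, and $\Phi^{-1}(v)=v+O(\|v\|^2)$.

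**Proof of 2):** The eigenvalues of $E_0$ are distinct, so the complexification of $\mathcal V$ is spanned by $d$ of the vectors $v_j$. Hence $|J|=n-d$ and $\mathcal V=\{v\in\mathbb R^n:\ell_j^Tv=0\ \forall j\in J\}$. Since $\ell_j^T\Phi=\varphi_j$, the set $\mathcal M$ is described by the equations $\varphi_j=0$, $j\in J$. The claim follows from Lemma 4.1.

**Proof of 3):** Let $e^0\in\mathcal M$. By Lemma 4.1, $\tilde\ell_j\in\mathcal N(\tilde\mu_j)$ for all $j\in J$. The family $(\tilde\ell_j)_{j\in J}$ is closed under conjugation and lies within $O(\delta)$ of the linearly independent family $(\ell_j)_{j\in J}$.

Let $Q$ be the orthogonal projector onto the span of the real and imaginary parts of these vectors, and let $P:=I-Q$. For small $\delta$, the projector $P$ has rank $d$, and $\|Qy\|\le C\max_{j\in J}|\tilde\ell_j^Ty|$ for all $y\in\mathbb R^n$. (If $J=\emptyset$, then $Q=0$.) As $\tilde\ell_j^TP=0$, (12) gives a constant $C_1$ with
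$$\|Qe^k\|\le C_1\varepsilon_k^2,\qquad\|QE_kP\|\le C_1\varepsilon_k\qquad\forall k\ge0. \tag{15}$$
We decrease $\delta$ so that the runs are also admissible for the constant $\max\{L,C_1\}$. Then Lemma 2.7 yields (14). There are only finitely many subspaces $\mathcal V$, so $\delta$ and $C$ can be chosen for all of them at once. ∎

**Remark 4.4.**

1) The functions $\varphi_1,\dots,\varphi_n$ are curvilinear coordinates around the root. The theorem says that Gay's number $2n$ can be replaced by twice the number of nonzero coordinates of the starting point.
2) Invariant subspaces exist for every even $d\le n$, and for every $d\leq n$ if $E_0$ has a real eigenvalue. For instance, for any $n\ge2$ and almost every $B_0$ near $F'(\bar u)$ there is a surface of starting points with $4$–step q-quadratic convergence.
3) The number $2d$ in (14) is optimal whenever it is optimal for the linearized problem. Suppose that the run for the identity mapping from $(v,E_0)$, with $v\in\mathcal V\setminus\{0\}$, needs all $2d$ steps. By Lemma 2.6, the errors of the run from $\Phi^{-1}(tv)$ differ from $t$ times those of the linear run by $O(t^2)$. So $\varepsilon_{2d-1}/\varepsilon_0$ has a positive limit for $t\to0$.

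### 4.2 The order of the secant method

In this subsection $F$ is twice continuously differentiable near $\bar u$. We define the matrix
$$H(v):=F'(\bar u)^{-1}F''(\bar u)(v,\cdot)\in\mathbb R^{n\times n},$$
so that $R(e)=\frac12H(e)e+o(\|e\|^2)$ and $R'(e)=H(e)+o(\|e\|)$. Let $\rho:=(1+\sqrt5)/2$. We say that a run has *exact q-order* $\rho$ if it does not terminate and $\varepsilon_{k+1}/\varepsilon_k^\rho$ stays between two positive constants.

**Lemma 4.5.** *Let $\bar v,h\in\mathbb R^n$ satisfy $\|\bar v\|=1$ and $h^T\bar v=1$. Consider a family of admissible runs, indexed by $t\neq0$, with $e^0=t\bar v+o(t)$ for $t\to0$. Suppose that there are unit vectors $v=v(t)\to\bar v$ and numbers $\gamma=\gamma(t)$ such that, with $Q:=I-vv^T$,*
$$\|Qe^k\|\le\gamma\varepsilon_k^2\quad\forall k\ge0,\qquad\theta\gamma=O(1),\qquad h^TE_0Q=o(\theta).$$
*Then, with $c:=\frac12h^TH(\bar v)\bar v$,*
$$\varepsilon_{k+1}=\bigl(|c|+o(1)\bigr)\,\varepsilon_k\varepsilon_{k-1}\qquad\text{for }t\to0,\text{ uniformly in }k\ge1. \tag{16}$$
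*If $c\ne0$, then for small $|t|$ every run of the family with $e^1\ne0$ has exact q-order $\rho$.*

*Proof.* All Landau symbols refer to $t\to0$ and are uniform in $k$. Let $\omega_k:=\|Qe^k\|/\varepsilon_k$. Then $\omega_0=o(1)$ and $\sum_{k\ge1}\omega_k\le3\gamma\theta\varepsilon_0=o(1)$. With $\xi_k:=v^Te^k$ it follows that
$$e^k=\xi_k\bigl(\bar v+o(1)\bigr),\qquad s^k=(\xi_{k+1}-\xi_k)\bigl(\bar v+o(1)\bigr),\qquad r^k=\xi_k^2\bigl(\tfrac12H(\bar v)\bar v+o(1)\bigr).$$
By (2) and (4),
$$\|(E_{k+1}-E_k)Q\|\le3\theta\|Qs^k\|/\|s^k\|\le4\theta(\omega_k+\omega_{k+1}).$$
Summation gives $h^TE_kQ=o(\theta)$.

Let $k\ge1$ and $e^k\ne0$; otherwise (16) is trivial. The secant equation in (3) implies $\|E_ks^{k-1}\|\le L\varepsilon_0\|s^{k-1}\|$, so $E_k\bar v=o(1)$. Set $\tau:=\xi_k/(\xi_k-\xi_{k-1})$ and $b:=e^k-\tau s^{k-1}$. Then $v^Tb=0$, and $|\tau|\le2q_{k-1}$ for small $|t|$. Hence $b=Qb$ and $\|b\|\le5\gamma\varepsilon_k\varepsilon_{k-1}$. By (3),
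$$(I+E_k)e^{k+1}=\tau(r^k-r^{k-1})-r^k+E_kQb .$$
We multiply by $h^T$. The left-hand side becomes $\xi_{k+1}(1+o(1))$. Since $\tau(\xi_k^2-\xi_{k-1}^2)-\xi_k^2=\xi_k\xi_{k-1}$, the first two terms on the right give $(c+o(1))\xi_k\xi_{k-1}$. The last term gives $o(\theta)\gamma\varepsilon_k\varepsilon_{k-1}=o(\varepsilon_k\varepsilon_{k-1})$. This proves (16).

Let $c\neq0$, $e^1\ne0$, and let $|t|$ be small. By (16) the run does not terminate. The numbers $\lambda_k:=\log\varepsilon_{k+1}-\rho\log\varepsilon_k$ satisfy
$$\lambda_k+(\rho-1)\lambda_{k-1}=\log\frac{\varepsilon_{k+1}}{\varepsilon_k\varepsilon_{k-1}} .$$
The right-hand side is bounded and $0<\rho-1<1$, so $(\lambda_k)$ is bounded. ∎

**Theorem 4.6.** *Let Assumptions 2.1 and 4.2 hold, and let $F$ be twice continuously differentiable near $\bar u$. Let $\mu_1$ be real with real unit eigenvector $\bar v$, and set*
$$c:=\frac{\mu_1}2\,\bar v^T\bigl(B_0-F'(\bar u)\bigr)^{-1}F''(\bar u)(\bar v,\bar v).$$
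*Then the runs that start from $u^0=\bar u+\Phi^{-1}(t\bar v)$ and $B_0$ satisfy (16). If $c\ne0$, they have exact q-order $(1+\sqrt5)/2$ for all sufficiently small $|t|>0$.*

*Proof.* Let $\mathcal V$ be the line spanned by $\bar v$. The kernel of the projector $Q$ in (15) is spanned by a unit vector $v$. Since $\tilde\ell_j\to\ell_j$ for $t\to0$, we can choose its sign so that $v\to\bar v$.

We apply Lemma 4.5 with $\gamma:=C_1$ and $h^T:=\mu_1\bar v^TE_0^{-1}$. Indeed, $h^T\bar v=1$, $\theta\to\|E_0\|>0$, and $h^TE_0Q=\mu_1\bar v^TQ=o(1)$. The constant $c$ has the stated form because $F'(\bar u)E_0=B_0-F'(\bar u)$. Finally, (3) gives $e^1=t\mu_1(1+\mu_1)^{-1}\bar v+O(t^2)\ne0$. ∎

For $B_0=F'(u^0)$ the eigenvalues of $E_0$ tend to zero as $u^0\to\bar u$, so Theorem 4.3 does not apply. The explicit form of $\Gamma$ in (8) allows us to cover this case as well.

**Theorem 4.7.** *Let Assumption 2.1 hold, and let $F$ be twice continuously differentiable near $\bar u$. Let $\bar v\in\mathbb R^n$ be a unit vector with $H(\bar v)\bar v=\mu_1\bar v$. Suppose that the eigenvalues $\mu_1,\dots,\mu_n$ of $H(\bar v)$ are distinct and different from $0$ and $\mu_1/2$. Then for every sufficiently small $|t|>0$ there is a point*
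$$u^0=\bar u+t\bar v+o(t)$$
*such that the run with $B_0=F'(u^0)$ has exact q-order $(1+\sqrt5)/2$. These runs satisfy (16) with $c=\mu_1/2$.*

*Proof.* Choose eigenvectors $v_j,\ell_j$ of $H(\bar v)$ as after Assumption 4.2, with $v_1=\bar v$. Choose open discs $U_j$ of a common radius around $\mu_j$ whose closures are disjoint and do not contain $0$. Let $\mathcal W:=\{z\in\mathbb R^n:\ell_1^Tz=0\}$.

We consider $y:=\bar v+z$, where $z\in\mathcal W$ and $\|z\|\le\delta$. Here $\delta\le1/2$ is so small that $H(y)$ has exactly one eigenvalue $\mu_j(y)$ in each $U_j$, and that the associated spectral projector $P_j(y)$ satisfies $\ell_j^TP_j(y)\ne0$. We study the runs with
$$e^0=ty,\qquad E_0=R'(ty)=t\bigl(H(y)+o(1)\bigr).$$
All estimates for $t\to0$ are uniform in $z$.

**The equations for $z$:** We have $L|t|\le\theta=O(|t|)$, so the runs are admissible and $\varepsilon_1=O(t^2)$. Let $\mu=t\zeta$ with $\zeta$ in the closure of $U_j$. Then $\Gamma(\mu)=O(1/|t|)$, and (8) gives $W_0=O(t^2)$ and $p^1=O(|t|^3)$. By (7),
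$$\mu p^0=r^0+(1+\mu)p^1+W_0s^0=\tfrac12t^2H(y)y+o(t^2).$$
Therefore
$$T_0(t\zeta)=t\bigl(H(y)-\zeta I+o(1)\bigr),\qquad x^0(t\zeta)=t\Bigl(y-\frac{H(y)y}{2\zeta}+o(1)\Bigr).$$
By Rouché's theorem, $\det T_0$ has exactly one zero in the disc $tU_j$ and none on its boundary. Evaluating (13) for $tU_j$ and $\ell_j$, and using $P_j(y)H(y)=\mu_j(y)P_j(y)$, we obtain
$$\tilde\ell_j^T=\ell_j^TP_j(y)+o(1),\qquad\varphi_j/t=\tfrac12\ell_j^TP_j(y)y+o(1).$$
In particular, $\tilde\ell_j\neq0$, so Lemma 4.1 applies.

**Solution of the equations:** The symmetry of $F''(\bar u)$ gives
$$H(y)y-\mu_1y=\bigl(2H(\bar v)-\mu_1I\bigr)z+O(\|z\|^2).$$
Multiplying by $\ell_j^TP_j(y)=\ell_j^T+O(\|z\|)$, we find
$$(\mu_j(y)-\mu_1)\,\ell_j^TP_j(y)y=(2\mu_j-\mu_1)\,\ell_j^Tz+O(\|z\|^2).$$
Hence
$$\Psi_t(z):=\frac1t\sum_{j\ge2}\varphi_jv_j=Az+O(\|z\|^2)+o(1),\qquad A:=\sum_{j\ge2}\frac{2\mu_j-\mu_1}{2(\mu_j-\mu_1)}\,v_j\ell_j^T .$$
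By the symmetry under conjugation, $\Psi_t$ takes values in $\mathcal W$, and $A$ maps $\mathcal W$ into itself. By assumption, $A$ is invertible on $\mathcal W$. For fixed $t$, the map $\Psi_t$ is continuous by Lemma 3.2.

Let $\kappa(t)>0$ bound the norm of the term $o(1)$, with $\kappa(t)\to0$. For small $|t|$, the map $z\mapsto z-A^{-1}\Psi_t(z)$ sends the closed ball of radius $2\|A^{-1}\|\kappa(t)$ in $\mathcal W$ into itself. Brouwer's fixed point theorem provides $z(t)\to0$ for which $\varphi_2=\dots=\varphi_n=0$.

**The order:** For $z=z(t)$ we have $\tilde\ell_j\to\ell_j$. By Lemma 4.1, the vectors $\tilde\ell_2,\dots,\tilde\ell_n$ satisfy (12) with $\Gamma=O(1/|t|)$. As in the derivation of (15), we obtain unit vectors $v\to\bar v$ such that $Q=I-vv^T$ satisfies $\|Qe^k\|\le\gamma\varepsilon_k^2$ with $\gamma=O(1/|t|)$. Thus $\theta\gamma=O(1)$.

Let $h^T:=\mu_1\bar v^TH(\bar v)^{-1}$. Then $h^T\bar v=1$ and $h^TE_0Q=t(\mu_1\bar v^T+o(1))Q=o(\theta)$. So Lemma 4.5 applies, with $c=\mu_1/2\neq0$. Finally, (3) gives $e^1=\frac12t^2\mu_1\bar v+o(t^2)\ne0$. ∎

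## 5 Examples

Both examples are test problems from [Man21b, Section 4.2]. In both,
$$\bar u=\begin{pmatrix}1\\1\end{pmatrix},\qquad F'(\bar u)=\begin{pmatrix}2&2\\1&3\end{pmatrix},$$
and the hypotheses can be checked by hand.

### 5.1 A fully nonlinear system

Example 1 a) of [Man21b], which originates from [DS96, Example 8.2.6], has
$$F(u)=\begin{pmatrix}u_1^2+u_2^2-2\\ \exp(u_1-1)+u_2^3-2\end{pmatrix},\qquad H(y)=\begin{pmatrix}y_1&-\frac32y_2\\0&\frac52y_2\end{pmatrix}.$$
No nontrivial linear combination of the two equations is affine. Theorem 4.7 applies to the following directions.

| $\bar v$ | $\mu_1$ | $\mu_2$ | $c$ |
|---|---|---|---|
| $(3,1)^T/\sqrt{10}$ | $\sqrt{10}/4$ | $3/\sqrt{10}$ | $\sqrt{10}/8$ |
| $(1,-2)^T/\sqrt5$ | $-\sqrt5$ | $1/\sqrt5$ | $-\sqrt5/2$ |

For $B_0=F'(u^0)$ and 10000 random starting points, [Man21b, Table 2] reports estimates of the q-order between $1.20$ and $1.29$. With the same rule for $B_0$, there are starting points that approach $\bar u$ in either direction of the table and have exact q-order $1.618\ldots$.

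### 5.2 A mixed system with a wrong affine row

In Example 1 b) of [Man21b] the first equation is replaced by $2u_1+2u_2-4=0$. This gives
$$H(y)=\begin{pmatrix}-\frac12y_1&-3y_2\\ \frac12y_1&3y_2\end{pmatrix}.$$
In [Man21b, Table 4] the estimated order drops from about $1.62$ to at most $1.30$ when the first row of $B_0$ is perturbed.

Let $B_0:=F'(\bar u)\operatorname{diag}(1+\alpha,1+2\alpha)$ with $0<|\alpha|<1/200$. Its first row is not even a multiple of $(2,2)$. We have $E_0=\operatorname{diag}(\alpha,2\alpha)$, and Theorem 4.6 applies to $\bar v=(1,0)^T$ with $c=-1/4$ and to $\bar v=(0,1)^T$ with $c=3/2$. So there are two curves of starting points with exact q-order $(1+\sqrt5)/2$.

Along these runs $e^k=\xi_k(\bar v+o(1))$ with $\xi_k\neq0$, so the linear equation is violated at every iterate. In the fast runs of [Man21b] it holds for all $k\geq1$. The two mechanisms of acceleration are therefore different.

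## 6 Summary

Affine equations are not necessary for $2d$–step q-quadratic convergence of Broyden's method. Under the assumption of Gay's theorem and for almost every $B_0$ near $F'(\bar u)$, each $d$-dimensional invariant subspace of $F'(\bar u)^{-1}B_0$ gives rise to a $d$-dimensional manifold of starting points with this rate. For twice continuously differentiable $F$ and under explicit nondegeneracy conditions, the exact q-order $(1+\sqrt5)/2$ is attained in any dimension, both for fixed $B_0$ and for $B_0=F'(u^0)$. These results rest on a property of all admissible runs: the eigenvalues of $F'(\bar u)^{-1}B_k$ converge, and every limit different from one lowers the dimension in which the method effectively operates.
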